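\documentclass[pre,preprint]{revtex4-1}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pe}{\Phi_{\text{eff}}}

\begin{document}

\title{Sharp Lower Bounds on ``Whole Minus Sum'' Integrated Information under Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the spiking-bursting model of a neuron-astrocyte network, spontaneous spiking removes redundancy and turns the ``whole minus sum'' Integrated Information positive. We find the general law behind this effect for finite-state networks with an arbitrary stationary drive and independent noise at the nodes. If the noise does not feed back into the drive, then the effective information of a bipartition is at least $-\eta_A\eta_B$ times the time-delayed information of the whole, where $\eta_A,\eta_B$ are the contraction coefficients of the noise in the two parts. For spiking noise this constant is optimal at all sizes and spike rates. For $k$ parts with equal coefficient $\eta$, again under spiking without feedback, the largest ratio of the sum to the whole is $(1+k\eta^2)(1+O(\sqrt\eta))$, uniformly in $k$. For $N$ single nodes with bit flips of probability $\delta$ it is exactly $1+(N-1)(1-2\delta)^4$, even with feedback. We also obtain sign transitions which do not depend on the dynamics of the drive. Identical uncoupled neurons under any common rate signal have positive Integrated Information once the probability of a system-wide spontaneous spike exceeds $6-4\sqrt2$, unless the whole has no time-delayed information. If spikes are replaced by visible dropouts, then the threshold $3-2\sqrt2$ guarantees non-negativity for every drive without feedback. Neither constant can be lowered in general.
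\end{abstract}

\maketitle

\section{Introduction}

Integrated information (II) \cite{tononi,balduzzi} compares the memory of a system with that of its parts. Its simplest empirical version is the ``whole minus sum'' measure \cite{barrett}, which subtracts the time-delayed mutual informations of the parts from that of the whole. The difference is negative when the parts are sufficiently redundant. This has motivated other definitions \cite{oizumi,phiid}, and has also made the sign a marker of the balance between synergy and redundancy \cite{mediano,phiid}.

Kanakov, Gordleeva and Zaikin \cite{source} analyzed this sign in the spiking-bursting model of a neuron-astrocyte network \cite{astro}. There a single two-state process turns on system-wide bursts, and the neurons also spike at random. They found that enough random spiking makes II positive, and calculated the threshold for weak time correlations. Their calculation uses the explicit probability table of the model. It leaves open whether noise suppresses redundancy in general, and by how much.

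The present study answers this question by replacing the two-state process with an arbitrary stationary drive, which may have any spatial patterns, interactions and memory. Let $\eta$ be the contraction coefficient of the noise in one part, so that small $\eta$ means strong noise. Our main finding is that the worst-case redundancy of $k$ parts is governed by $k\eta^2$. For noise which does not feed back into the drive, we prove a bound for two parts which is optimal for spiking, and a bound for $k$ parts which is optimal for spiking as $\eta\to0$. For single nodes with bit flips we find the optimal bound at any network size, with feedback allowed.

The general lower bounds known to us do not involve the noise level. They bound the negative part of the measure by the equal-time mutual information between the parts \cite{barrett,mediano}, or by a ``double redundancy'' term \cite{phiid}. Strong data-processing inequalities \cite{ag,evans,pw} do involve the noise, but they limit the information which survives it, and do not compare the whole to the sum. The closest tools are the inequalities $\sum_i\lambda_i I(U;x_i)\le I(U;x)$ which describe the hypercontractivity ribbon, and their variance analogues \cite{nair,bg}. These split only one argument of the mutual information. In our setting such an inequality bounds the ratio of the sum to the whole by $1+(k-1)\eta$. The new step is to split both arguments together, which replaces $\eta$ by $\eta^2$.

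Sections~\ref{sec_defs} and \ref{sec_model} fix the measures and the model, and Section~\ref{sec_main} states the main inequalities. In Section~\ref{sec_sign} we derive sign transitions for spiking noise. In Section~\ref{sec_drop} we compare spiking to dropout of data. There a constant which appears in \cite{source} as a limiting case turns out to be the threshold for all drives without feedback. The longer proofs are given in the Appendices.

\section{Information Measures and Notation}\label{sec_defs}

Let $\xi(t)$ be a stationary discrete-time process on $N\ge2$ nodes, each with finitely many states. Fix a lag $\tau\ge1$ and put $x=\xi(t)$, $y=\xi(t+\tau)$. We write $x_C$ for the state of a set of nodes $C$. Given a partition of the nodes into $k$ non-empty parts, let $x_i,y_i$ be the states of part $i$, and define
\begin{equation}
I_{xy}=I(x;y),\qquad I_{ij}=I(x_i;y_j),\qquad I_\Sigma=\sum_{i=1}^k I_{ii}.
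\end{equation}
The effective information of the partition is
\begin{equation}
\Pe=I_{xy}-I_\Sigma .
\end{equation}
For a bipartition we label the parts $A$ and $B$. The II of \cite{barrett} is the value of $\Pe$ at the bipartition which minimizes $\Pe/\min\{H(x_A),H(x_B)\}$. It is therefore positive if $\Pe>0$ for every bipartition.

Without noise, the best general bound is $I_\Sigma\le kI_{xy}$. It is attained when the parts are copies of each other.

\section{Stochastic Model with an Arbitrary Drive}\label{sec_model}

The \emph{drive} is a finite-state process $V(t)=(V_1(t),\dots,V_N(t))$, jointly stationary with $\xi(t)$. Node $n$ produces $\xi_n(t)$ from $V_n(t)$ through a fixed channel $K_n$. The noise in these channels is independent between nodes. The noise at time $t$ is also independent of $V(t)$ and of all earlier states of $V$ and $\xi$. We write $K=\bigotimes_nK_n$, $V=V(t)$ and $V'=V(t+\tau)$.

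The system is \emph{without feedback} if the noise is independent of the entire trajectory of the drive. In this case
\begin{equation}\label{eq_nofb}
p(x,y)=\sum_{V,V'}\pi(V,V')\,K(x|V)\,K(y|V'),
\end{equation}
where $\pi$ is any law with equal marginals. The components of the drive may still interact in any way. \emph{With feedback}, the drive may also depend on earlier values of $\xi$.

For a set of nodes $C$, the \emph{contraction coefficient} $\eta_C\in[0,1]$ is the least number such that
\begin{equation}\label{eq_eta}
\Var\big(\E[f(x_C)\,|\,V]\big)\le\eta_C\Var f(x_C)
\end{equation}
for all functions $f$ and all laws of $V$. This is the usual strong data-processing constant of the channel \cite{ag,crs,pw}. It depends on the noise only. We use three types of noise.

\emph{Spiking.} The nodes are binary. With probability $P_n\in(0,1)$ node $n$ spikes and outputs 1, and otherwise it outputs $V_n$. Put $s_C=\prod_{n\in C}P_n$. As in \cite{source}, $s_1$ denotes this product over all nodes. The spiking-bursting model with independent spikes is the case without feedback in which $V$ takes only the values $0\dots0$ and $1\dots1$. We have
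\begin{equation}\label{eq_etaspike}
\eta_C=1-s_C .
\end{equation}
Indeed, let $\E f=0$ and $\bar f=\E[f|V]$. The event that all nodes of $C$ spike is independent of $V$, and $f$ is constant on it, so it contributes nothing to $\E[\bar ff]=\E\bar f^2$. The Cauchy--Schwarz inequality on its complement gives $\E\bar f^2\le(1-s_C)\E f^2$. Equality is approached when $f$ is the centered indicator of $x_C\ne1\dots1$, and $V$ equals $0\dots0$ with small probability and $1\dots1$ otherwise.

\emph{Bit flips.} The nodes are binary, and $V_n$ is inverted with probability $\delta_n\in(0,1/2)$. For a single node $\eta_n=(1-2\delta_n)^2$ \cite{ag}. With feedback, this covers every synchronous network whose neurons fire conditionally independently, with probabilities $p_n\in[\delta_n,1-\delta_n]$ depending on the past and on hidden inputs. To see this, draw $V_n=1$ with probability $(p_n-\delta_n)/(1-2\delta_n)$.

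\emph{Dropout.} With probability $P_n\in(0,1)$ the value $V_n$ is replaced by a distinct blank symbol. We define $s_C$ and $s_1$ as for spiking.

\section{Scaling of Redundancy with Noise}\label{sec_main}

Let $\eta_i$ be the contraction coefficient of part $i$. Define the $k\times k$ matrix $\Gamma$ by
\begin{equation}
\Gamma_{ii}=1,\qquad \Gamma_{ij}=\sqrt{\eta_i\eta_j}\quad(i\ne j).
\end{equation}
Our central inequality involves an arbitrary $k\times k$ matrix $\alpha$ of non-negative weights:
\begin{equation}\label{eq_main}
\Big(\sum_{i,j}\alpha_{ij}\sqrt{I_{ij}}\Big)^2\le \tr(\alpha^{T}\Gamma\alpha\Gamma)\;I_{xy}.
\end{equation}
We call a constant \emph{optimal} if, for the given noise and partition, no smaller constant works for all drives.

\begin{theorem}[two parts]\label{th_two}
For any channels, any drive without feedback and any bipartition, inequality \eqref{eq_main} holds for all $\alpha\ge0$. In particular,
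\begin{equation}\label{eq_two}
\Pe\ge-\eta_A\eta_B\,I_{xy}.
\end{equation}
For spiking noise, with any $N$ and any spike probabilities, the constant in \eqref{eq_main} is optimal for each $\alpha\ne0$, and so is the constant $(1-s_A)(1-s_B)$ in \eqref{eq_two}.
\end{theorem}

\begin{theorem}[many parts]\label{th_many}
Put $\sigma=\sum_i\eta_i^2$ and $\eta_{\max}=\max_i\eta_i$. For any channels, any drive without feedback and any partition,
\begin{equation}\label{eq_many}
I_\Sigma\le\big(1+\sigma+2\sqrt{\eta_{\max}\sigma}\big)I_{xy}
\le(1+\sqrt{\eta_{\max}})(1+\sigma)\,I_{xy}.
\end{equation}
For spiking noise the optimal constant is at least $1+\sigma-\eta_{\max}^2$.
\end{theorem}

Thus for spiking the supremum of $I_\Sigma/I_{xy}$ is $(1+\sigma)(1+O(\sqrt{\eta_{\max}}))$, uniformly in the number and sizes of the parts. With equal small coefficients, the sum can exceed the whole by a fixed factor only when $k$ is at least of order $\eta^{-2}$.

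\begin{theorem}[recurrent networks]\label{th_flip}
For bit flips and the partition into single nodes, inequality \eqref{eq_main} holds for all $N$ and all $\alpha\ge0$, with or without feedback. Its constant is optimal for each $\alpha\ne0$. The optimal $\kappa$ in $I_\Sigma\le\kappa I_{xy}$ is the largest eigenvalue of the matrix with entries $\Gamma_{ij}^2$. For equal flip probabilities this gives
\begin{equation}
I_\Sigma\le\big[1+(N-1)(1-2\delta)^4\big]I_{xy}.
\end{equation}
\end{theorem}

The bounds are proved in Appendices~\ref{app_norm} and \ref{app_bounds}. They do not assume weak time correlations. Optimality is proved in Appendix~\ref{app_sharp}. For spiking, the extremal drives are weakly time-correlated perturbations of a drive which is almost always in a system-wide burst.

\section{Sign Transition of the ``Whole Minus Sum'' Measure}\label{sec_sign}

The off-diagonal weights in \eqref{eq_main} give conditions for positive effective information. Put $\gamma=\sqrt{\eta_A\eta_B}$.

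\begin{theorem}\label{th_sign}
Consider a system without feedback and a bipartition with $I_{AA}=I_{BB}>0$ and $0<\gamma<1/\sqrt3$. Then $\Pe>0$ whenever
\begin{equation}\label{eq_theta}
\theta=\frac{\sqrt{I_{AB}}+\sqrt{I_{BA}}}{2\sqrt{I_{AA}}}
>\theta_*=\frac{\gamma(3-\gamma^2)}{1+\gamma^2}.
\end{equation}
For spiking noise which is identical on two equal halves, $\theta_*$ cannot be lowered.
\end{theorem}

To prove the first statement, take $\alpha=\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)$. Then $\tr(\alpha^T\Gamma\alpha\Gamma)=2q(b)$ with $q(b)=(1+b^2)(1+\gamma^2)+4b\gamma$, and \eqref{eq_main} reads
\begin{equation}\label{eq_b}
I_{xy}\ge I_\Sigma\,(1+b\theta)^2/q(b).
\end{equation}
Direct expansion gives
\begin{equation}\label{eq_factor}
q(b)-(1+\gamma^2+2b\gamma)^2=(b+\gamma)\big[b(1-3\gamma^2)-\gamma(1+\gamma^2)\big].
\end{equation}
This vanishes at $b_*=\gamma(1+\gamma^2)/(1-3\gamma^2)>0$. Moreover
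\[
1+\gamma^2+2b_*\gamma=\frac{1-\gamma^4}{1-3\gamma^2}=1+b_*\theta_* .
\]
Hence $q(b_*)=(1+b_*\theta_*)^2$, and \eqref{eq_b} gives $I_{xy}>I_\Sigma$ for $\theta>\theta_*$. The second statement is proved in Appendix~\ref{app_sharp}.

For the symmetric bipartition of the spiking-bursting model, $\theta=1$ and $\gamma=1-\sqrt{s_1}$. Condition \eqref{eq_theta} then becomes $\gamma<\sqrt2-1$, that is, $s_1>6-4\sqrt2$. The same threshold works for all bipartitions and for an arbitrary astrocytic signal. We say that the drive has a \emph{common rate} if there is a stationary process $a(t)\in[0,1]$ given which all $V_n(t)$ are independent and equal to 1 with probability $a(t)$. The spiking-bursting model is the case $a(t)\in\{0,1\}$.

\begin{theorem}[common rate]\label{th_common}
Consider spiking with equal probabilities $P_n$ and a common rate drive without feedback. If $s_1>6-4\sqrt2\approx0.343$, then every bipartition with $|A|=zN$ satisfies
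\begin{equation}\label{eq_common}
\Pe\ge2z(1-z)\big[s_1-2(1-\sqrt{s_1})^2\big]I_{xy},
\end{equation}
and the bracket is positive. Hence II is positive whenever $I_{xy}>0$. For $N=2$ and any $s_1<6-4\sqrt2$, there is a three-level signal $a(t)$ with negative II.
\end{theorem}

The proof is in Appendix~\ref{app_common}. For comparison, the weak-correlation threshold found in \cite{source} for a two-level signal has supremum $(\sqrt2-1)^2=3-2\sqrt2$, approached as the burst probability tends to 1. The threshold for arbitrary signals is exactly twice this value.

\section{Comparison with Dropout Noise}\label{sec_drop}

By the optimality in Theorem~\ref{th_two}, no amount of spiking makes $\Pe$ non-negative for all drives at once. Dropout behaves differently.

\begin{theorem}[dropout]\label{th_drop}
Consider dropout noise and any drive without feedback.

(a) Every bipartition satisfies
\begin{equation}\label{eq_drop}
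\Pe\ge\big[s_As_B-\tfrac12(1-s_A)(1-s_B)\big](I_{AB}+I_{BA}).
\end{equation}
Hence $\Pe\ge0$ for all bipartitions when $s_1\ge3-2\sqrt2$. This threshold cannot be lowered if some bipartition has $s_A=s_B$.

(b) If all $P_n=P$, then for the partition into single nodes
\begin{equation}\label{eq_dropN}
I_\Sigma\le\max\Big\{1,\frac{N(1-P)^2}{(1-P^N)^2}\Big\}\,I_{xy},
\end{equation}
and the constant is optimal.
\end{theorem}

Part (b) is proved in Appendix~\ref{app_drop}. It shows that the whole is at least the sum of the single nodes, for every drive without feedback, exactly when the mean number $N(1-P)$ of visible nodes is at most $(1-P^N)\sqrt N$.

To prove (a), let $\tilde x_i,\tilde y_i$ be the outputs of part $i$ with the dropout pattern conditioned not to blank the whole part. Then $x,y$ arise by keeping each of these four variables independently, with probability $c_i=1-s_i$. Let $S,T\subseteq\{A,B\}$ be the sets of kept parts, and put $G(S,T)=I(\tilde x_S;\tilde y_T)$ for fixed $S,T$. The random sets are visible and independent of everything else, so $I_{ij}=c_ic_jG(i,j)$ and
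\[
\Pe=\E\Big[G(S,T)-\sum_{i\in S\cap T}G(i,i)\Big].
\]
By monotonicity of $G$, the bracket is non-negative unless $S=T=\{A,B\}$. This event has probability $c_A^2c_B^2$, and on it the chain rule gives
\[
G(S,T)\ge G(A,A)+I(\tilde x_B;\tilde y_B|\tilde x_A)\ge G(A,A)+G(B,B)-G(A,B).
\]
This is a form of the double redundancy bound \cite{phiid}. The same holds with $A$ and $B$ exchanged, so here the bracket is at least $-\frac12[G(A,B)+G(B,A)]$. The pairs $(S,T)=(\{A\},\{B\})$ and $(\{B\},\{A\})$ each have probability $c_Ac_Bs_As_B$, and contribute $G(A,B)$ and $G(B,A)$. Adding these three contributions gives \eqref{eq_drop}.

Since $s_As_B=s_1$, we have $(1-s_A)(1-s_B)\le(1-\sqrt{s_1})^2$, with equality for $s_A=s_B$. Also $2s_1\ge(1-\sqrt{s_1})^2$ exactly when $s_1\ge3-2\sqrt2$. Finally, let all $V_n(t)$ equal one fair bit which is constant in time. Then $G(S,T)$ is one bit for all non-empty $S,T$, and \eqref{eq_drop} is an equality. This proves (a).

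\section{Discussion}

Independent noise restricts the balance between the whole and the sum before anything is known about the dynamics. The suppression of redundancy seen in \cite{source} is an instance of this restriction. Without feedback, the relative excess of the sum over the whole for a bipartition is at most $\eta_A\eta_B$, whatever the drive.

This matters when the sign is read as a property of the network. The neurons of Theorem~\ref{th_common} have no connections, yet their II is positive. Under sufficient dropout, even exact copies of one signal cannot show net redundancy. Conversely, a strongly negative value of $\Pe/I_{xy}$ gives a lower bound on $\eta_A\eta_B$, and so limits how much independent observation noise the data can contain.

The results have some limits. As in \cite{source}, a fixed threshold in $s_1$ requires very strong noise per node when $N$ is large, although Theorems~\ref{th_two}--\ref{th_flip} hold at all noise levels. Feedback is treated only for single nodes with bit flips. For three or more parts with general channels we have proved \eqref{eq_many}, but not \eqref{eq_main}. Whether \eqref{eq_main} holds in that case remains open.

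\appendix

\section{Expressing mutual information as a squared norm}\label{app_norm}

All our inequalities are homogeneous, so we use natural logarithms in the proofs. Let $\mathsf P\ll\mathsf Q$ be laws on a finite set, and put $\mathsf M_\zeta=(1-\zeta)\mathsf Q+\zeta\mathsf P$. Taylor's formula for $\zeta\mapsto D(\mathsf M_\zeta\|\mathsf Q)$ gives
\begin{equation}\label{eq_int}
D(\mathsf P\|\mathsf Q)=\int_0^1(1-\zeta)\sum_x\frac{(\mathsf P(x)-\mathsf Q(x))^2}{\mathsf M_\zeta(x)}\,d\zeta .
\end{equation}
This is the device used to identify the variance and entropy contraction coefficients \cite{crs,pw}. It applies here because a mixture of output laws of $K$ is again an output law of $K$.

\begin{lemma}\label{lem_one}
Let $x$ be produced from $V$ by $K$, with noise independent of $(V,U,W)$, where $U$ and $W$ take finitely many values.

(a) For all $a_j\ge0$,
\begin{equation}\label{eq_one}
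\Big(\sum_ja_j\sqrt{I(U;x_j|W)}\Big)^2\le a^T\Gamma a\;I(U;x|W).
\end{equation}

(b) For disjoint sets of nodes $C,D$ there is $r\in[0,\sqrt{\eta_C\eta_D}]$ such that
\begin{equation}\label{eq_rot}
\sqrt{I(U;x_D)}\le r\sqrt{I(U;x_C)}+\sqrt{1-r^2}\sqrt{I(U;x_D|x_C)}.
\end{equation}
\end{lemma}

\emph{Proof.} Consider the $L^2$ space of the following measure on $(u,w,\zeta,V,x)$, with $\zeta\in[0,1)$:
\[
p(u,w)\,(1-\zeta)\,d\zeta\,\big[(1-\zeta)p(V|w)+\zeta p(V|u,w)\big]K(x|V).
\]
Let $\Pi_C$ be the conditional expectation given $(u,w,\zeta,x_C)$. It is an orthogonal projection. Define
\[
h=\frac{p(x|u,w)-p(x|w)}{(1-\zeta)p(x|w)+\zeta p(x|u,w)}.
\]
Then $\Pi_Ch$ is given by the same formula with $x_C$ in place of $x$. Hence $\Pi_\emptyset h=0$, and \eqref{eq_int} yields
\begin{equation}\label{eq_norm}
\|\Pi_Ch\|^2=I(U;x_C|W).
\end{equation}

Let a bar denote the conditional expectation given $(u,w,\zeta,V)$. Suppose that $f=\Pi_Cf$, $g=\Pi_Dg$ and $\Pi_\emptyset f=\Pi_\emptyset g=0$, with $C,D$ disjoint. Applying \eqref{eq_eta} for each $(u,w,\zeta)$ gives $\|\bar f\|^2\le\eta_C\|f\|^2$, and likewise for $g$. As $x_C$ and $x_D$ are independent given $(u,w,\zeta,V)$,
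\begin{equation}\label{eq_angle}
\langle f,g\rangle=\langle\bar f,\bar g\rangle\le\sqrt{\eta_C\eta_D}\,\|f\|\,\|g\|.
\end{equation}

For (a), put $f_j=\Pi_jh/\|\Pi_jh\|$, or $f_j=0$ if the norm vanishes. The sum in \eqref{eq_one} equals $\langle h,\sum_ja_jf_j\rangle$. By \eqref{eq_angle}, $\|\sum_ja_jf_j\|^2\le a^T\Gamma a$. The Cauchy--Schwarz inequality gives the claim.

For (b), take $W$ constant. We may assume $\Pi_Dh\ne0$. Put $f=\Pi_Dh/\|\Pi_Dh\|$ and $r=\|\Pi_Cf\|$. Then $r^2=\langle f,\Pi_Cf\rangle\le r\sqrt{\eta_C\eta_D}$ by \eqref{eq_angle}. Further,
\[
\|\Pi_Dh\|=\langle h,f\rangle=\langle\Pi_Ch,\Pi_Cf\rangle+\langle(\Pi_{C\cup D}-\Pi_C)h,\,f-\Pi_Cf\rangle .
\]
Here $\|f-\Pi_Cf\|^2=1-r^2$, and $\|(\Pi_{C\cup D}-\Pi_C)h\|^2=I(U;x_D|x_C)$ by \eqref{eq_norm}. This proves \eqref{eq_rot}. \hfill$\square$

\section{Derivation of the bounds in Theorems \ref{th_two}--\ref{th_flip}}\label{app_bounds}

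We split the information about $y$ into successive contributions from the earlier time. We then apply Lemma~\ref{lem_one}(a) at the later time to each contribution.

\begin{lemma}\label{lem_two}
Let $(U_m,W_m)$ be finitely many pairs of finite-valued variables, such that the noise at time $t+\tau$ is independent of each $(V',U_m,W_m)$. Assume $\sum_mI(U_m;y|W_m)\le I_{xy}$. Let $\mathbf g_{ij}$ be unit vectors with non-negative coordinates $g_{ij}(m)$, such that
\begin{equation}\label{eq_g}
\sqrt{I_{ij}}\le\sum_mg_{ij}(m)\sqrt{I(U_m;y_j|W_m)}.
\end{equation}
Then for all $\alpha\ge0$,
\begin{equation}\label{eq_gram}
\Big(\sum_{i,j}\alpha_{ij}\sqrt{I_{ij}}\Big)^2\le I_{xy}\sum_{i,j,i',j'}\alpha_{ij}\alpha_{i'j'}\Gamma_{jj'}\langle\mathbf g_{ij},\mathbf g_{i'j'}\rangle .
\end{equation}
\end{lemma}

\emph{Proof.} Put $a_j(m)=\sum_i\alpha_{ij}g_{ij}(m)\ge0$. By \eqref{eq_g} and Lemma~\ref{lem_one}(a) applied to $y$,
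\[
\sum_{i,j}\alpha_{ij}\sqrt{I_{ij}}\le\sum_m\sqrt{a(m)^T\Gamma a(m)}\,\sqrt{I(U_m;y|W_m)}.
\]
Now apply the Cauchy--Schwarz inequality in $m$. \hfill$\square$

In particular, \eqref{eq_main} follows whenever
\begin{equation}\label{eq_suff}
\langle\mathbf g_{ij},\mathbf g_{i'j'}\rangle\le\Gamma_{ii'}\quad\text{for all }i,j,i',j'.
\end{equation}
Let $\kappa_0$ be the largest eigenvalue of the matrix $(\Gamma_{ij}^2)$. Taking $\alpha$ diagonal with $\alpha_{ii}=\sqrt{I_{ii}}$ in \eqref{eq_main} gives $I_\Sigma\le\kappa_0I_{xy}$. For two parts $\kappa_0=1+\eta_A\eta_B$, and this is \eqref{eq_two}.

\subsection{Systems without feedback}

Take $U_m=x_m$ and $W_m=(x_1,\dots,x_{m-1})$ for $m=1,\dots,k$. The chain rule gives $\sum_mI(U_m;y|W_m)=I_{xy}$.

Without feedback, the noise at time $t$ is independent of $(V,y)$. So Lemma~\ref{lem_one}(b) applies with $U=y_j$, with $D$ the part $i$, and with $C$ the union of the parts before it. By the chain rule, $\sqrt{I(y_j;x_C)}$ is the length of the vector with coordinates $\sqrt{I(U_m;y_j|W_m)}$, $m<i$. It is thus the scalar product of this vector with a non-negative unit vector $\boldsymbol\omega_{ij}$ supported on $m<i$. Therefore \eqref{eq_g} holds with
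\begin{equation}\label{eq_gchain}
\mathbf g_{ij}=r_{ij}\boldsymbol\omega_{ij}+\sqrt{1-r_{ij}^2}\,\mathbf e_i,\qquad 0\le r_{ij}\le\sqrt{\eta_C\eta_i}\le\sqrt{\eta_i},
\end{equation}
where $\mathbf e_m$ are the coordinate vectors and $r_{1j}=0$.

For $k=2$ we have $\mathbf g_{1j}=\mathbf e_1$ and $\langle\mathbf g_{1j},\mathbf g_{2j'}\rangle=r_{2j'}\le\sqrt{\eta_1\eta_2}$. Thus \eqref{eq_suff} holds, which proves the bounds of Theorem~\ref{th_two}.

For general $k$, take $\alpha$ diagonal with entries $a_j=\sqrt{I_{jj}}$. Then \eqref{eq_gram} becomes
\[
I_\Sigma^2\le I_{xy}\Big[\sum_j(1-\eta_j)a_j^2+\Big\|\sum_j\sqrt{\eta_j}\,a_j\mathbf g_{jj}\Big\|^2\Big].
\]
By \eqref{eq_gchain} and the triangle inequality, the norm is at most $(\sum_j\eta_ja_j^2)^{1/2}+\sum_j\eta_ja_j$. The bracket is therefore at most
\[
I_\Sigma+2\Big(\sum_j\eta_ja_j^2\Big)^{1/2}\sum_j\eta_ja_j+\Big(\sum_j\eta_ja_j\Big)^2 .
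\]
We have $\sum_j\eta_ja_j^2\le\eta_{\max}I_\Sigma$ and $\sum_j\eta_ja_j\le\sqrt{\sigma I_\Sigma}$. This gives the first inequality in \eqref{eq_many}. The second follows from $2\sqrt\sigma\le1+\sigma$.

\subsection{Bit flips with feedback}

With feedback, $y$ may depend on the noise at time $t$, and Lemma~\ref{lem_one}(b) is not available. We replace it with a hypercontractive estimate which allows any dependence. Its proof bounds entropy through covariances under all exponential tilts, an idea familiar from entropic independence \cite{anari,ce}.

\begin{lemma}\label{lem_flip}
Let the bit $X$ be obtained from the bit $Z$ by a flip of probability $\delta\in(0,1/2)$, independent of $Z$. For any finite-valued $U$ on the same probability space there is $r\in[0,1-2\delta]$ such that
\[
\sqrt{I(X;U)}\le r\sqrt{I(Z;U)}+\sqrt{1-r^2}\sqrt{I(X;U|Z)} .
\]
\end{lemma}

\emph{Proof.} If $Z$ is constant or $I(X;U)=0$, take $r=0$. Otherwise the law $\mathsf Q$ of $(Z,X)$ has four positive entries. Any tilt $\mathsf T\propto e^{\lambda_1Z+\lambda_2X}\mathsf Q$ has odds ratio $\mathsf T_{00}\mathsf T_{11}/(\mathsf T_{01}\mathsf T_{10})=(1-\delta)^2/\delta^2$. Put $e_+=\sqrt{\mathsf T_{00}\mathsf T_{11}}$ and $e_-=\sqrt{\mathsf T_{01}\mathsf T_{10}}$. The covariance of the two bits under $\mathsf T$ is $e_+^2-e_-^2$. By the Cauchy--Schwarz inequality, both variances are at least $(e_++e_-)^2$. So the correlation coefficient lies between 0 and $(e_+-e_-)/(e_++e_-)=1-2\delta$, which is Yule's coefficient \cite{yule}.

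Let $\Lambda^*$ be the Legendre transform of $\ln\E_{\mathsf Q}e^{\lambda_1Z+\lambda_2X}$. We use the standard facts for a finite exponential family. The function $\Lambda^*$ is continuous on $[0,1]^2$, and it vanishes together with its gradient at the mean $m_0$ of $\mathsf Q$. At an interior point, its Hessian is the inverse covariance matrix of the tilt with that mean. Finally, $\Lambda^*(m)\le D(\mathsf P\|\mathsf Q)$ for any law $\mathsf P$ with mean $m$.

Let $m_0+d(u)$ be the mean of $(Z,X)$ given $U=u$. For $\zeta\in[0,1)$, let $C(u,\zeta)$ and $\rho(u,\zeta)$ be the covariance matrix and the correlation coefficient of the tilt with mean $m_0+\zeta d(u)$. In the $L^2$ space of $p(u)(1-\zeta)\,d\zeta$ define
\[
f=\frac{d_1}{\sqrt{C_{11}}},\qquad g=\frac{d_2}{\sqrt{C_{22}}},\qquad w=\frac{g-\rho f}{\sqrt{1-\rho^2}} .
\]
The variance of a bit is determined by its mean, so \eqref{eq_int} gives $\|f\|^2=I(Z;U)$ and $\|g\|^2=I(X;U)$. Since $f^2+w^2=d^TC^{-1}d$, Taylor's formula gives
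\[
\|f\|^2+\|w\|^2=\sum_up(u)\Lambda^*(m_0+d(u))\le I(Z,X;U).
\]
Hence $\|w\|^2\le I(X;U|Z)$. Put $r=\|\rho g\|/\|g\|\le1-2\delta$. Then
\[
\|g\|^2=\langle\rho g,f\rangle+\langle\sqrt{1-\rho^2}\,g,w\rangle\le\|g\|\big(r\|f\|+\sqrt{1-r^2}\,\|w\|\big),
\]
which proves the lemma. \hfill$\square$

Now draw $\hat V$ from the conditional law of $V$ given $x$, using fresh randomness. Then $(\hat V,x)$ has the law of $(V,x)$, and $I(\hat V,x;y)=I_{xy}$. The nodes $x_i$ are independent given $\hat V$, so
\[
I_{xy}=I(\hat V;y)+I(x;y|\hat V)\ge I(\hat V;y)+\sum_{i=1}^NI(x_i;y|\hat V).
\]
A similar splitting proves data processing for ribbons in \cite{bg}. We use Lemma~\ref{lem_two} with $U_0=\hat V$, $W_0$ constant, and $(U_i,W_i)=(x_i,\hat V)$ for $i\ge1$.

Apply Lemma~\ref{lem_flip} to $(Z,X,U)=(\hat V_i,x_i,y_j)$. Clearly $I(\hat V_i;y_j)\le I(\hat V;y_j)$. Also $I(x_i;y_j|\hat V_i)\le I(x_i;y_j|\hat V)$, because $x_i$ is independent of $\hat V$ given $\hat V_i$. Hence \eqref{eq_g} holds with
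\[
\mathbf g_{ij}=r_{ij}\mathbf e_0+\sqrt{1-r_{ij}^2}\,\mathbf e_i,\qquad 0\le r_{ij}\le\sqrt{\eta_i}.
\]
These vectors satisfy \eqref{eq_suff}. This proves the bounds of Theorem~\ref{th_flip}.

\section{Extremal drives with weak time correlations}\label{app_sharp}

Consider spiking with any partition, or bit flips with single-node parts. In both cases $K$ is an invertible matrix. Let $\mu$ be a law of $V$ with full support, and let $\mathsf Q=\mu K$. Choose functions $f_i(x_i)$ with mean 0 and variance 1 under $\mathsf Q$, and let $R$ be their correlation matrix.

The matrix $R$ can be made arbitrarily close to $\Gamma$. For spiking, let $f_i$ be the standardized indicator of $x_i\ne1\dots1$. If $V=0\dots0$ with probability $p$ and $V=1\dots1$ otherwise, then for $i\ne j$
\[
R_{ij}=\frac{(1-p)\sqrt{\eta_i\eta_j}}{\sqrt{(1-p\eta_i)(1-p\eta_j)}}\to\Gamma_{ij}\qquad(p\to0).
\]
For bit flips, the same law with $p=1/2$ and standardized $x_i$ gives $R=\Gamma$. In both cases we approximate this two-point law by laws with full support.

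Fix $\alpha\ge0$, $\alpha\ne0$. Define signed measures $\nu_i$ by $\nu_iK=f_i\mathsf Q$. They have total mass zero. For small $\epsilon$,
\begin{equation}\label{eq_pi}
\pi=\mu\otimes\mu+\epsilon\sum_{i,j}\alpha_{ij}\,\nu_i\otimes\nu_j
\end{equation}
is a probability law with both marginals $\mu$. It is the law of two consecutive states of a stationary Markov chain. Interleaving $\tau$ independent copies of this chain gives a stationary drive with law $\pi$ at lag $\tau$. By \eqref{eq_nofb},
\[
p(x,y)=\mathsf Q(x)\mathsf Q(y)(1+\epsilon F),\qquad F=\sum_{i,j}\alpha_{ij}f_i(x_i)f_j(y_j).
\]
Expanding in $\epsilon$, with expectations under $\mathsf Q\otimes\mathsf Q$, we get
\begin{align*}
I_{xy}&=\tfrac12\epsilon^2\,\E F^2+O(\epsilon^3)=\tfrac12\epsilon^2\tr(\alpha^TR\alpha R)+O(\epsilon^3),\\
I_{ij}&=\tfrac12\epsilon^2\,\E\big(\E[F|x_i,y_j]\big)^2+O(\epsilon^3)\ge\tfrac12\epsilon^2(R\alpha R)_{ij}^2+O(\epsilon^3).
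\end{align*}
The last step projects onto the unit vector $f_i(x_i)f_j(y_j)$. Letting first $\epsilon\to0$ and then $R\to\Gamma$, we obtain a sequence of drives without feedback such that
\begin{equation}\label{eq_lim}
\liminf\sqrt{\frac{I_{ij}}{I_{xy}}}\ge\frac{(\Gamma\alpha\Gamma)_{ij}}{\sqrt{\tr(\alpha^T\Gamma\alpha\Gamma)}}\qquad\text{for all }i,j.
\end{equation}

The sum of the right-hand sides with weights $\alpha_{ij}$ is $\sqrt{\tr(\alpha^T\Gamma\alpha\Gamma)}$. So the constant in \eqref{eq_main} cannot be decreased. For diagonal $\alpha$ with entries $a_i$, the Cauchy--Schwarz inequality then gives
\[
\liminf\frac{I_\Sigma}{I_{xy}}\ge\frac{\sum_{i,j}a_ia_j\Gamma_{ij}^2}{\sum_ia_i^2}.
\]
The Perron eigenvector of $(\Gamma_{ij}^2)$ makes the right side equal to $\kappa_0$. The choice $a_i=\eta_i$ makes it equal to $1+\sigma-\sum_i\eta_i^4/\sigma\ge1+\sigma-\eta_{\max}^2$. This completes the proofs of Theorems~\ref{th_two}--\ref{th_flip}.

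For Theorem~\ref{th_sign}, choose $\mu$ invariant under the exchange of the two halves, and $\alpha=\left(\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right)$ with $b>0$. Then $I_{AA}=I_{BB}$. All weights are positive, so \eqref{eq_main} forces each ratio in \eqref{eq_lim} to converge to its lower bound. Thus
\begin{equation}\label{eq_limb}
\frac{I_\Sigma}{I_{xy}}\to\frac{(1+\gamma^2+2b\gamma)^2}{q(b)},\qquad
\theta\to\frac{2\gamma+b(1+\gamma^2)}{1+\gamma^2+2b\gamma}.
\end{equation}
For $b<b_*$ the first limit exceeds 1 by \eqref{eq_factor}. The second limit tends to $\theta_*$ as $b\to b_*$. Hence $\Pe<0$ occurs with $\theta$ arbitrarily close to $\theta_*$.

\section{Derivation of the threshold for a common rate drive}\label{app_common}

Let $U$ be as in Lemma~\ref{lem_one}, with $W$ constant. Assume that the law of $V$ given $U$ is invariant under permutations of the nodes. We first show that for $|A|=zN$,
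\begin{equation}\label{eq_phi}
I(U;x_A)\le\varphi_A\,I(U;x),\qquad\varphi_A=1-(1-z)s_1^{\,z}.
\end{equation}
We may assume that the left side is positive. Work in the space of Appendix~\ref{app_norm}, and let ``av'' denote the average over all sets $C$ with $|C|=|A|$. Put $f_C=\Pi_Ch/\|\Pi_Ch\|$. By symmetry, $\langle h,\operatorname{av}f_C\rangle=\sqrt{I(U;x_A)}$.

We use the variance drop lemma \cite{mb}. It states that if $g_C$ are centered functions of subsets $C$ of independent variables, and each variable belongs to at most a fraction $z$ of these subsets, then $\E(\operatorname{av}g_C)^2\le z\operatorname{av}\E g_C^2$. Apply it to $g_C=f_C-\bar f_C$, conditionally on $(u,\zeta,V)$. Since $\|\bar f_C\|^2\le\eta_C=1-s_1^z$, we get
\[
\|\operatorname{av}f_C\|^2=\|\operatorname{av}\bar f_C\|^2+\|\operatorname{av}g_C\|^2
\le\operatorname{av}\big[\|\bar f_C\|^2+z(1-\|\bar f_C\|^2)\big]\le\varphi_A .
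\]
The Cauchy--Schwarz inequality now gives \eqref{eq_phi}.

For a common rate drive, $\pi(V,V')$ is invariant under separate permutations of $V$ and of $V'$. We may therefore apply \eqref{eq_phi} at time $t$ with $U=y_A$, and then at time $t+\tau$ with $U=x$:
\[
I_{AA}\le\varphi_AI(x;y_A)\le\varphi_A^2I_{xy}.
\]
The same holds for $B$. With $u=(1-z)s_1^z$ and $v=zs_1^{1-z}$ this gives
\begin{equation}\label{eq_uv}
\Pe\ge\big[1-(1-u)^2-(1-v)^2\big]I_{xy}=\big[2uv-(1-u-v)^2\big]I_{xy}.
\end{equation}

Put $w=2\sqrt{z(1-z)}\in(0,1]$ and $\lambda=-\frac12\ln s_1$. The assumption on $s_1$ implies $0<\lambda<1$. We have $2uv=s_1w^2/2$. The weighted inequality of arithmetic and geometric means gives $1\ge u+v\ge s_1^{2z(1-z)}=e^{-\lambda w^2}$. The function $(1-e^{-\lambda w^2})/w$ increases on $(0,1]$, since $e^\zeta-1\le2\zeta$ for $\zeta\in[0,1]$. Therefore
\[
0\le1-u-v\le w(1-\sqrt{s_1}),
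\]
and \eqref{eq_uv} yields \eqref{eq_common}. The bracket in \eqref{eq_common} is positive exactly when $\sqrt{s_1}>2-\sqrt2$, that is, when $s_1>6-4\sqrt2$.

For the converse, let $N=2$ and $s_1<6-4\sqrt2$, so that $\gamma=1-\sqrt{s_1}>\sqrt2-1$. Use the construction of Appendix~\ref{app_sharp} with $b=1$. The first limit in \eqref{eq_limb}, which does not require $\gamma<1/\sqrt3$, equals $(1+\gamma)^2/2>1$. So $\Pe<0$ along the sequence eventually.

It remains to realize these drives by a common rate. Let $\mathsf B_a$ be the law of two independent bits with mean $a$. The laws $\mathsf B_0,\mathsf B_{1/2},\mathsf B_1$ form a basis of the symmetric signed measures on $\{0,1\}^2$. Choose $\mu$ as a mixture of them with three positive weights. Such mixtures have full support and approximate the required two-point laws. The measure $\nu=\nu_A+\nu_B$ is a combination of the three laws with coefficients summing to zero. So for small $\epsilon$ the law \eqref{eq_pi}, namely $\mu\otimes\mu+\epsilon\,\nu\otimes\nu$, is a mixture of the laws $\mathsf B_a\otimes\mathsf B_{a'}$. The mixing law of $(a,a')$ has equal marginals, and is realized by a stationary signal as in Appendix~\ref{app_sharp}. This proves Theorem~\ref{th_common}.

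\section{Derivation of the dropout bound for single nodes}\label{app_drop}

Put $c=1-P$, $\beta_n=1-P^n$ and $b=\min\{c,\beta_N^2/(Nc)\}$. Let $S,T$ be the independent random sets of visible nodes at the two times, and let $m_j=I(V_j;V'_j)$. Then $I_{jj}=c^2m_j$, and $I_{xy}$ is the average of $I(V_S;V'_T)$ over $S$ and $T$. Inequality \eqref{eq_dropN} is equivalent to $I_{xy}\ge bc\sum_jm_j$.

List $S$ in uniformly random order. For a sequence $\ell=(i_1,\dots,i_r)$ of $r\ge1$ distinct nodes, let $p(\ell)$ be the probability that the list starts with $\ell$. Put
\[
d_\ell(T)=I(V_{i_r};V'_T\,|\,V_{i_1},\dots,V_{i_{r-1}}).
\]
With the maximum over an empty set equal to zero, the chain rule gives
\begin{equation}\label{eq_whole}
I_{xy}=\sum_\ell p(\ell)\,\E\,d_\ell(T)\ge\sum_\ell p(\ell)\,\E\max_{j\in T}d_\ell(j).
\end{equation}
If $j\in S$, then $m_j$ is at most the sum of $d_\ell(j)$ over the initial segments $\ell$ of the list, up to and including $j$. Averaging gives
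\begin{equation}\label{eq_parts}
c\,m_j\le\sum_\ell p(\ell)\,\omega_j(\ell)\,d_\ell(j).
\end{equation}
Here $\omega_j=1$ for $j=i_r$, and $\omega_j=0$ for the earlier entries of $\ell$. For the other nodes $\omega_j=q_r$, the probability that $j\in S$ given that the list starts with $\ell$.

We claim that $q_r\le q_1$ for $r<N$. Generate the order by giving the nodes independent uniform marks in $[0,1]$. Given $\ell$ and the mark $\zeta$ of $i_r$, another node lies in $S$ with probability $c(1-\zeta)/(1-c\zeta)$, which decreases in $\zeta$. The density of $\zeta$ given $\ell$ is proportional to $\zeta^{r-1}(1-c\zeta)^{N-r}$. Its ratio to the density for $r=1$ is non-decreasing. So $\zeta$ is stochastically larger than for $r=1$, and the claim follows.

By symmetry, $1+(N-1)q_1=\E[\,|S|\mid S\ne\emptyset]=Nc/\beta_N$. By the choice of $b$, the inequality $b[1+(n-1)q_1]\le\beta_n$ holds at $n=1$ and at $n=N$. As $\beta_n$ is concave in $n$, it holds for all $n$ in between. Hence every set of nodes $J$ satisfies
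\[
b\sum_{j\in J}\omega_j(\ell)\le\beta_{|J|}=\Pr(T\cap J\ne\emptyset).
\]
Apply this to $J=\{j:d_\ell(j)>\lambda\}$ and integrate over $\lambda\ge0$. The result is
\[
b\sum_j\omega_j(\ell)d_\ell(j)\le\E\max_{j\in T}d_\ell(j).
\]
Together with \eqref{eq_whole} and \eqref{eq_parts}, this gives $I_{xy}\ge bc\sum_jm_j$.

For optimality, take drives which are constant in time. Independent fair bits give $I_\Sigma=I_{xy}$. One fair bit shared by all nodes gives $I_\Sigma/I_{xy}=Nc^2/\beta_N^2$. This proves Theorem~\ref{th_drop}(b).

\end{document}
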